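\documentclass[5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\biboptions{round,authoryear}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\setlist[enumerate]{leftmargin=*,itemsep=2pt,topsep=3pt}
\setlist[itemize]{leftmargin=*,itemsep=2pt,topsep=3pt}
\newcommand{\EIn}{E_{UX}}
\newcommand{\EA}{E_{XX}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\begin{frontmatter}
\title{Constrained Sparsest Input Selection Has an Additive Integrality Gap at Most Linear in the Boolean Rank of the Input Pattern}
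\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask by how many links the natural linear programming relaxation can underestimate the number of admissible input links needed for structural controllability. Earlier work shows that the relaxation is exact for grouped inputs, whereas in general it is inexact and the problem is APX-hard. We prove that the error on every feasible instance is at most $3(\beta-1)/2$. Here $\beta$ is the Boolean rank of the admissible input pattern, which never exceeds its number of distinct columns. The bound is independent of the state pattern and of the numbers of states and inputs. An error of $\beta-1$ occurs for every $\beta$, and this is the exact worst case among instances with a half-integral relaxed optimum. The proof uses necklace splitting and does not give a polynomial-time algorithm. A separate polynomial-time algorithm exceeds the relaxed optimum by at most $12\beta\log_2(2+r/\beta)$ links, where $r$ is the number of source strongly connected components.
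\end{abstract}
\end{frontmatter}

\section{Introduction}
Structural controllability, introduced by \citet{Lin}, reduces the controllability of a generic linear system to a reachability condition and a matching condition~\citep{Dion}. The \emph{constrained sparsest input-link selection} problem asks for the fewest links, out of a prescribed admissible set, with which both conditions hold. Each condition is easy to optimize separately. The difficulty is to choose links that serve both.

One line of work identifies tractable input patterns. These include dedicated inputs~\citep{Olshevsky,PequitoFramework} and a single input~\citep{CommaultDion}. \citet{ZhangXiaZhan} introduced a linear programming (LP) relaxation and proved it exact when the inputs are grouped according to the source strongly connected components (SCCs) of the state digraph.

A second line treats arbitrary patterns. \citet{ZhangZhou} gave a $2$-approximation. Recently, \citet{ZhangZhangFeng} proved NP-hardness and APX-hardness by a reduction from three-dimensional matching. They also exhibited a five-state system with optimum $3$ and relaxed value $5/2$.

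In that reduction no two inputs have the same admissible links. A large plant, however, may have many actuators but only a few kinds of actuator, each able to reach many source SCCs. Such a plant falls outside the tractable classes above, and the factor $2$ permits an error that grows with the plant. We show that the error of the relaxation does not grow in this way. It is controlled by the \emph{Boolean rank} $\beta$ of the input pattern: the least number of all-$*$ submatrices that cover the admissible entries. For feasible instances, the contributions are the following.
\begin{itemize}
\item The optimum exceeds the relaxed value by at most $3\gamma/2$, where $\gamma=\min\{\kappa,\beta-1\}$ and $\kappa\le\beta$ is the Boolean rank of the columns that violate the grouping. The case $\gamma=0$ covers dedicated, grouped, and single inputs.
\item If the relaxation has a half-integral optimum, the bound improves to $\gamma$. This value is attained for every $\gamma$.
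\item A polynomial-time algorithm exceeds the relaxed value by at most $12\kappa\log_2(2+r/\kappa)$, where $r$ is the number of source SCCs. Its approximation ratio tends to $1$ whenever $\kappa$ is a vanishing fraction of the optimum.
\end{itemize}

The methods have precedents in combinatorial optimization. Repeated fair halving is due to \citet{StromquistWoodall}, and \citet{Zenklusen} applied their theorem to budgeted matchings. Rounding one binary digit at a time follows \citet{LSV}; see \citet{Fair} for a recent use with fairness constraints. Closest to our argument, \citet{Hogan} round a fractional matching under $k$ linear constraints by reducing its cycle rank to $k$ and splitting $O(k)$ paths separately, with error $O(k^2)$. We use the same cycle-rank reduction, but split all paths together at each binary digit. This makes the loss linear, and we keep the matching saturating throughout. Our algorithm adapts the path cutting of \citet{Grandoni} and the interval bisection of \citet{AlonGraur}.

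\section{Preliminaries and Problem Formulation}
\subsection{Structured systems and their graphs}
Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be structured matrices, whose $*$ entries are independent parameters. The pair $(A,B)$ is \emph{structurally controllable} if some choice of the parameters gives a controllable pair.

Write $X=\{x_1,\ldots,x_n\}$ for the states and $U=\{u_1,\ldots,u_m\}$ for the inputs. The state digraph has an edge $x_j\to x_i$ when $A_{ij}=*$. A \emph{source SCC} is an SCC that no edge enters from outside. Let $Z_1,\ldots,Z_r$ be the vertex sets of the source SCCs, and let $Z_0$ consist of all other states. We call $Z_0,\ldots,Z_r$ the \emph{zones}.

The system bipartite graph has sides $X_L$ and $X_R\cup U$, where $X_L$ and $X_R$ are copies of $X$. Its \emph{state edges} $(x_j^R,x_i^L)$, for $A_{ij}=*$, form the set $\EA$. Its \emph{links} $(u_j,x_i^L)$, for $B_{ij}=*$, form the set $\EIn$. Structural controllability holds exactly when a link enters each of $Z_1,\ldots,Z_r$ and some matching saturates $X_L$~\citep{Dion}.

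The \emph{cycle rank} of a multigraph is the number of edges outside a maximal forest. For any orientation, it equals the dimension of the space of \emph{circulations}, the real edge vectors with zero net flow at every vertex. We use the standard facts that flow polytopes with integral bounds and demands are integral, and that a nonmaximum flow has an augmenting path~\citep{Schrijver}.

\subsection{Link selection and its relaxation}
Throughout, $(A,B)$ is structurally controllable and $B$ has no zero column. Let $\OPT$ be the least number of links of $B$ that must be kept to retain structural controllability.

A \emph{fractional matching} is a vector $y\ge0$ on $\EA\cup\EIn$ with total weight $1$ at each vertex of $X_L$ and at most $1$ at each other vertex. Let $y(Z_i)$ be the weight of the links entering $Z_i$, and put
\begin{equation}\label{eq:cost}
\begin{aligned}
\cost(y)&=y(Z_0)+\sum_{i=1}^r\max\{1,y(Z_i)\}\\
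&=\sum_{i=0}^r y(Z_i)+r-\sum_{i=1}^r\min\{1,y(Z_i)\}.
\end{aligned}
\end{equation}
An integral $y$, together with one link for each source SCC that it misses, gives a feasible selection of $\cost(y)$ links. Conversely, every feasible selection supports an integral $y$ and has at least $\cost(y)$ links. Thus $\OPT$ is the minimum cost of an integral $y$.

Let $\LP$ be the minimum cost of a fractional matching. This is the relaxation of \citet{ZhangXiaZhan} with its auxiliary variables eliminated, and $r\le\LP\le\OPT$. A vector is \emph{half-integral} if twice the vector is integral.

\subsection{Boolean rank of the input pattern}
A \emph{block} is a pair $(U_t,X_t)$, with $U_t\subseteq U$ and $X_t\subseteq X$, such that every input in $U_t$ has a link to every state in $X_t$. The \emph{Boolean rank} $\beta$ of $B$ is the least number of blocks covering all links. Blocks may overlap. In particular, $\beta$ is at most the number of distinct columns of $B$, and at most its number of distinct rows.

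An input is \emph{local} if all its links enter a single zone, and \emph{crossing} otherwise. We call $B$ \emph{grouped} if all inputs are local. Let $\kappa$ be the Boolean rank of the submatrix of crossing columns, with $\kappa=0$ in the grouped case, and set
\[
\gamma=\min\{\kappa,\beta-1\}.
\]

\begin{problem}\label{prob}
Decide whether $\OPT-\LP$ is bounded by a function of $\gamma$ alone and, if so, determine the order of growth of the worst case.
\end{problem}

\section{Source Problem and Network Construction}
\subsection{Necklace splitting}
A necklace carries beads of $g$ types, with an even number of each type. The \emph{necklace splitting} problem is to cut it in few places and share the pieces between two parties so that each receives half of every type. We need the following signed, continuous form of the splitting theorem.

\begin{theorem}[\citealp{HobbyRice}]\label{thm:HR}
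For any integrable functions $\varphi_1,\ldots,\varphi_g:[0,N]\to\mathbb R$, there is a function $\sigma:[0,N]\to\{-1,1\}$ with at most $g$ sign changes such that $\int_0^N\sigma\varphi_t=0$ for $t=1,\ldots,g$.
\end{theorem}

\subsection{Construction of the flow network}\label{sec:network}
We fix a set $U_0$ of local inputs, blocks $(U_t,X_t)$ for $t=1,\ldots,h$ that cover exactly the links of $U\setminus U_0$, and an integer $g$. Either of two choices may be used:
\begin{enumerate}[label=(\alph*)]
\item $U_0$ contains all local inputs, $h=\kappa$, and $g=\kappa$;
\item $U_0=\emptyset$, $h=\beta$, and $g=\beta-1$.
\end{enumerate}

The network $D$ has a root $s$, \emph{zone vertices} $z_0,\ldots,z_r$, and \emph{inner vertices} $X_L\cup X_R\cup U_0$. Its arcs are:
\begin{itemize}
\item $s\to x^R$ for each state $x$, and all state edges, directed toward $X_L$;
\item $z_i\to u$ for each $u\in U_0$ whose links enter $Z_i$, and all links of $U_0$, directed toward $X_L$;
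\item a \emph{block arc} $z_i\to x^L$ with label $t$, for each $t$ and each $x\in X_t\cap Z_i$.
\end{itemize}
Arcs leaving zone vertices are \emph{zone arcs}. Cycles, forests, and trails in $D$ are understood without regard to direction.

Let $\nu$ be the size of a maximum matching in $\EA$, and put $d=n-\nu$. For an arc vector $f$, let the \emph{load} $\ell_t(f)$ be its sum over the arcs labeled $t$. For a positive integer $K$, a \emph{$K$-flow} is an arc vector $f$ with the following properties.
\begin{enumerate}[label=(F\arabic*)]
\item All entries lie in $[0,K]$, flow is conserved on $X_R\cup U_0$, and each vertex of $X_L$ receives $K$ units.
\item The outflow of $s$ is $K\nu$.
\item There are numbers $a_{ut}\ge0$, for $1\le t\le h$ and $u\in U_t$, with $\sum_u a_{ut}=\ell_t(f)$ for each $t$ and $\sum_t a_{ut}\le K$ for each $u$.
\end{enumerate}
Note that (F3) depends on $f$ only through its $h$ loads.

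Let $C$ be a set of arcs leaving $z_1,\ldots,z_r$, called the \emph{counted} arcs, and let $C_i$ consist of those leaving $z_i$. An arc is \emph{relevant} if it is counted or is not a zone arc. The \emph{reward} of a $K$-flow is
\begin{equation}\label{eq:reward}
R_K^C(f)=\frac1K\sum_{i=1}^r\min\{K,f(C_i)\},
\end{equation}
where $f(C_i)=\sum_{e\in C_i}f_e$. We write $R_K$ when all arcs leaving $z_1,\ldots,z_r$ are counted. Clearly $R_K^C\le R_K$.

\begin{lemma}[Flows and selections]\label{lem:flow}
Some $1$-flow $f$ satisfies $\LP=d+r-R_1(f)$. It can be chosen half-integral if the relaxation has a half-integral optimum. Every integral $1$-flow $F$ satisfies $\OPT\le d+r-R_1(F)$.
\end{lemma}
\begin{proof}
Choose an optimal $y$ of least total link weight. In the half-integral case, make this choice among the half-integral optima. Suppose that the weight of $y$ on $\EA$ is less than $\nu$. Then $\EA$ contains an augmenting path ending at a vertex $x^L$ that has a link of positive weight. Augment by a small $\varepsilon>0$, and lower the weight of that link by $\varepsilon$. In the half-integral case we can take $\varepsilon=1/2$. By the first line of~\eqref{eq:cost} the cost does not increase, contradicting the choice of $y$. Hence $y$ has weight $\nu$ on $\EA$ and $d$ on $\EIn$.

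Assign each link of $U\setminus U_0$ to one block containing it, and move its weight to the corresponding block arc. This turns $y$ into a $1$-flow $f$ with outflow $y(Z_i)$ at $z_i$. The first two assertions follow from~\eqref{eq:cost}.

For an integral $1$-flow $F$, the numbers in (F3) can be chosen integral. Block $t$ then has $\ell_t(F)$ chosen inputs and equally many chosen states, and no input or state is chosen twice. Pair them arbitrarily within each block. Together with the state edges and local links used by $F$, this gives a saturating matching of cost $d+r-R_1(F)$.
\end{proof}

\begin{lemma}[Unbiased rounding]\label{lem:round}
Every $K$-flow $f$ is the mean of a random integral $K$-flow $F$ with $F_e\in\{\lfloor f_e\rfloor,\lceil f_e\rceil\}$ on every arc.
\end{lemma}
\begin{proof}
Merge the zone vertices into one source. Join it to each input of $U\setminus U_0$ by an arc of capacity $K$. For each $t$, create a vertex fed by the inputs in $U_t$, and make it the tail of all arcs labeled $t$. With the numbers $a_{ut}$, the vector $f$ extends to an ordinary flow in this network. The supplies are $K\nu$ at $s$ and $Kd$ at the merged source. Conversely, every such flow restricts to a $K$-flow. The flow polytope remains integral after the bounds $\lfloor f_e\rfloor$ and $\lceil f_e\rceil$ are imposed, so $f$ is a convex combination of the required flows.
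\end{proof}

Lemma~\ref{lem:round} alone can lose much of the reward, because~\eqref{eq:reward} is concave. Section~\ref{sec:correct} controls this loss.

\subsection{An illustration: necklaces as structured systems}\label{sec:example}
The next construction shows why necklace splitting is relevant. It uses the cycles and downstream states of \citet{ZhangZhangFeng}, without their reserve inputs.

Take beads $1,\ldots,N$, of which $2n_t\ge2$ have type $t$, for $t=1,\ldots,g$. A permutation $\pi$ arranges them in circular necklaces, with $\pi(j)$ following $j$. For each bead create states $p_j,q_j,w_j$ and edges
\[
p_j\leftrightarrow q_j,\qquad p_j\to w_j,\qquad q_j\to w_{\pi(j)}.
\]
For each type $t$, create $n_t$ inputs linked to every $q_j$ whose bead has type $t$. Create $N/2$ further inputs linked to every $p_j$. Call a set $T$ of beads \emph{balanced} if it has $n_t$ beads of each type $t$.

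\begin{lemma}[Necklace systems]\label{lem:necklace}
This system is structurally controllable and has $\kappa=\beta=g+1$. Its relaxation has a half-integral optimum of value $\LP=N$, and
\begin{equation}\label{eq:necklace}
\OPT=N+\min_{T\ \mathrm{balanced}}|\{j\notin T:\pi(j)\in T\}|.
\end{equation}
\end{lemma}
\begin{proof}
The source SCCs are the $N$ sets $\{p_j,q_j\}$. All inputs are crossing, and the links form $g+1$ blocks on disjoint rows and columns. This gives the ranks.

Exactly $3N$ vertices of $X_R\cup U$ have an incident edge, so a saturating matching uses all of them. The set $T$ of beads $j$ for which $q_j^L$ is matched to an input is therefore balanced. The vertex $p_j^R$ is matched to $w_j^L$ exactly when $j\in T$. Consequently, $q_j^R$ is matched to $w_{\pi(j)}^L$, and $p_j^L$ to an input, exactly when $\pi(j)\notin T$. Conversely, these rules produce a saturating matching from every balanced $T$.

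This matching uses $N$ links, and it misses $\{p_j,q_j\}$ exactly when $j\notin T$ and $\pi(j)\in T$. This proves feasibility and~\eqref{eq:necklace}. The average of the matchings for $T$ and its complement puts link weight $1$ on every source SCC. Its cost is $N=r$, which is optimal.
\end{proof}

For one necklace with two beads of the same type, the state order $(p_1,q_1,p_2,q_2,w_1,w_2)$ gives
\begin{equation}\label{eq:six}
A=\begin{bmatrix}
0&*&0&0&0&0\\
{*}&0&0&0&0&0\\
0&0&0&*&0&0\\
0&0&*&0&0&0\\
{*}&0&0&*&0&0\\
0&*&*&0&0&0
\end{bmatrix},\qquad
B=\begin{bmatrix}
{*}&0\\ 0&*\\ {*}&0\\ 0&*\\ 0&0\\ 0&0
\end{bmatrix}.
\end{equation}
Every saturating matching sends both inputs into the same source SCC. Thus $\OPT=3$, whereas $\LP=2$.

\section{Correctness of the Rounding}\label{sec:correct}
We now return to an arbitrary system, with either choice of $U_0$, $h$, and $g$ from Section~\ref{sec:network}.

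\subsection{Low rank implies few cycles}
\begin{lemma}\label{lem:forest}
For every $1$-flow $f$ there are a $1$-flow $f^\circ$ and a set $C$ of counted arcs such that $R_1^C(f^\circ)\ge R_1(f)-g/2$ and the relevant arcs on which $f^\circ$ is fractional form a forest.
\end{lemma}
\begin{proof}
Among the $1$-flows having the same outflow as $f$ at every zone vertex, choose $f^\circ$ with the fewest fractional arcs. Let $H$ be the multigraph of these arcs.

Suppose that a nonzero circulation $\omega$ on $H$ has $\ell_t(\omega)=0$ for all $t\le g$. Then all $h$ loads of $\omega$ vanish, because under choice~(b) they sum to the outflow of the zone vertices, which is zero. Hence $f^\circ+\varepsilon\omega$ remains a $1$-flow with the same zone outflows as $\varepsilon$ grows, until another arc reaches $0$ or $1$. This contradicts the choice of $f^\circ$.

It follows that $H$ has cycle rank at most $g$ and that each of its cycles contains a block arc. Extend the nonblock arcs of $H$ to a maximal forest. The remaining arcs form a set $E^\star$ of at most $g$ block arcs.

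Fix $i\ge1$. If some $e\in E^\star$ leaving $z_i$ has $f_e^\circ>1/2$, put $C_i=\{e\}$. Otherwise, let $C_i$ contain all arcs leaving $z_i$ except those in $E^\star$. In both cases the reward at $z_i$ drops by at most half the number of arcs of $E^\star$ at $z_i$. The total drop is at most $g/2$. Finally, a relevant arc of $E^\star$ is the only relevant arc at its zone vertex, so it lies on no cycle of relevant arcs.
\end{proof}

\subsection{A split necklace yields a halved flow}
\begin{lemma}\label{lem:halve}
Let $K$ be even, let $F$ be an integral $K$-flow, and let $C$ be a set of counted arcs. There is an integral $(K/2)$-flow $F'$ with $F'_e\in\{\lfloor F_e/2\rfloor,\lceil F_e/2\rceil\}$ on every arc and
\begin{equation}\label{eq:halve}
R_{K/2}^C(F')\ge R_K^C(F)-\frac{2g}{K}.
\end{equation}
If the relevant arcs with odd $F_e$ form a forest, then $2g$ can be replaced by $g$.
\end{lemma}
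\begin{proof}
Call an arc \emph{odd} if $F_e$ is odd. We construct a random $F'$ that satisfies the bounds in expectation.

\smallskip\noindent\textbf{Step 1: Decompose the odd arcs into beads.}
Since $K$ is even, each inner vertex meets an even number of odd arcs. Pair these arcs at each inner vertex. Following the pairs decomposes the odd arcs into trails. Each trail either is closed and uses only inner vertices, or has both ends in $\{s,z_0,\ldots,z_r\}$.

Once a direction of traversal is chosen, a trail defines a vector $b$ equal to $1$ on its forward arcs, $-1$ on its backward arcs, and $0$ elsewhere. This vector has zero net flow at every inner vertex. Odd arcs satisfy $1\le F_e\le K-1$. Adding the trail vectors to $F$ with coefficients in $[-1,1]$ therefore preserves (F1).

No trail joins $s$ to a zone vertex. Otherwise one of $F\pm b$ would satisfy (F1) and send $K\nu+1$ units through $\EA$. This is impossible, because the maximum flow through $\EA$ with vertex capacities $K$ is $K\nu$.

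Call a trail a \emph{bead} if both its ends are zone vertices. A bead contains exactly two zone arcs: its first arc, where $b=1$, and its last arc, where $b=-1$. Let $b_0$ be the sum of the vectors of all other trails. It vanishes on zone arcs and has zero outflow at $s$.

\smallskip\noindent\textbf{Step 2: String the beads together.}
For each $i\ge1$, pair the odd arcs of $C_i$, leaving one unpaired if $F(C_i)$ is odd. Call each pair a \emph{junction}. The junctions connect the beads into open and closed \emph{strings}. Direct the beads consistently along each string, so that every junction consists of the last arc of one bead and the first arc of the next. List the strings one after another, starting each closed string at any bead. This gives bead vectors $b_1,\ldots,b_N$.

A closed string is a closed trail of relevant odd arcs. Under the forest hypothesis there is none.

\smallskip\noindent\textbf{Step 3: Split all loads equally.}
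Apply Theorem~\ref{thm:HR} to the functions $\varphi_t$ equal to $\ell_t(b_j)$ on $[j-1,j)$, for $t\le g$. Take $\sigma$ right-continuous, and continuous at $N$. If $g=0$ or $N=0$, take $\sigma=1$. Put
\[
\theta_j=\int_{j-1}^j\sigma\in[-1,1],\qquad
\omega=b_0+\sum_{j=1}^N\theta_jb_j .
\]
Then $\ell_t(\omega)=0$ for $t\le g$. Under choice~(b), every zone arc is a block arc, so the loads of each bead sum to zero and $\ell_h(\omega)=0$ as well. By Step~1, both $(F+\omega)/2$ and $(F-\omega)/2$ are $(K/2)$-flows.

Choose $\eta\in\{-1,1\}$ uniformly, and obtain $F'$ by applying Lemma~\ref{lem:round} to $(F+\eta\omega)/2$. The vector $\xi=2F'-F$ equals $\pm1$ on odd arcs and $0$ elsewhere. Moreover,
\begin{equation}\label{eq:mean}
\Ex[\xi\mid\eta]=\eta\omega,\qquad \Ex[\xi]=0 .
\end{equation}

\smallskip\noindent\textbf{Step 4: Reward is lost only at junctions.}
The contribution of $z_i$ to $KR^C_{K/2}(F')$ is $\min\{K,F(C_i)+\xi(C_i)\}$. Suppose that $C_i$ has an unpaired odd arc $e$. Then $F(C_i)$ is odd, so $\min\{K,\cdot\}$ is affine on $[F(C_i)-1,F(C_i)+1]$. Adding $\xi_e$ to $F(C_i)$ therefore leaves the expected contribution unchanged.

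A junction $\{e,e'\}$ lowers the contribution by at most the negative part of $\xi_e+\xi_{e'}$. This variable takes values in $\{-2,0,2\}$ and has mean zero, so its negative part has mean $\Pr(\xi_e=\xi_{e'})$. Summing over all junctions gives
\begin{equation}\label{eq:junction}
R_K^C(F)-\Ex\bigl[R_{K/2}^C(F')\bigr]
\le\frac1K\sum_{\{e,e'\}}\Pr(\xi_e=\xi_{e'}).
\end{equation}

\smallskip\noindent\textbf{Step 5: Charge the junctions to the cuts.}
Call the first arc of bead $j$ \emph{regular} if $\xi$ equals $\eta\sigma(j-1)$ on it. Call its last arc regular if $\xi$ equals $-\eta\sigma(j)$ on it. By~\eqref{eq:mean}, the expected number of irregular arcs among these two is
\begin{equation}\label{eq:irregular}
\frac{1-\theta_j\sigma(j-1)}2+\frac{1-\theta_j\sigma(j)}2 .
\end{equation}
Let $c_j$ be the number of sign changes of $\sigma$ in $(j-1,j]$. Expression~\eqref{eq:irregular} equals $0$ if $c_j=0$, equals $1$ if $c_j=1$, and never exceeds $2$. The expected total number of irregular arcs is thus at most $\sum_jc_j\le g$.

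At a junction from bead $j$ to bead $j+1$, two regular arcs have opposite values of $\xi$. The same holds at the junction closing a string $b_{j_1},\ldots,b_{j_2}$, unless $\sigma(j_1-1)\ne\sigma(j_2)$. At most $g$ closed strings have the latter property. Since every arc lies in at most one junction, the sum in~\eqref{eq:junction} is at most $2g$. It is at most $g$ if there is no closed string. Some outcome $F'$ has at least the expected reward, which proves the lemma.
\end{proof}

\section{Integrality Gap and Its Consequences}
\begin{theorem}\label{thm:main}
Every structurally controllable pair $(A,B)$ satisfies
\begin{equation}\label{eq:main}
\OPT-\LP\le\frac32\gamma\le\frac32(\beta-1).
\end{equation}
If the relaxation has a half-integral optimum, then $\OPT-\LP\le\gamma$. For every integer $g\ge1$, some pair with a half-integral optimum has $\OPT-\LP=\gamma=\beta-1=g$.
\end{theorem}
\begin{proof}
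Use the choice in Section~\ref{sec:network} for which $g=\gamma$, and take $f$ from Lemma~\ref{lem:flow}.

If $f$ is half-integral, apply Lemma~\ref{lem:halve} to $F=2f$ with $K=2$, counting all arcs that leave $z_1,\ldots,z_r$. We obtain an integral $1$-flow of reward at least $R_1(f)-\gamma$. Lemma~\ref{lem:flow} gives $\OPT\le\LP+\gamma$.

In general, take $f^\circ$ and $C$ from Lemma~\ref{lem:forest}. Let $M$ be the number of arcs of $D$, and fix an integer $L\ge1$. Lemma~\ref{lem:round} rounds $2^Lf^\circ$ to an integral $2^L$-flow with reward at least $R_1^C(f^\circ)-M2^{-L}$. Apply Lemma~\ref{lem:halve} successively with $K=2^L,2^{L-1},\ldots,2$.

An arc on which $f^\circ$ is integral carries $0$ or $K$ at each stage, so it is never odd. The forest hypothesis therefore holds every time, and the halvings lose at most $\gamma(2^{-L}+\cdots+2^{-1})\le\gamma$ in total. The final integral $1$-flow $F$ satisfies
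\[
R_1(F)\ge R_1^C(F)\ge R_1(f)-\frac\gamma2-M2^{-L}-\gamma .
\]
Apply Lemma~\ref{lem:flow} and let $L\to\infty$ to obtain~\eqref{eq:main}.

For the last assertion, use Lemma~\ref{lem:necklace} with $g$ necklaces, where necklace $t$ consists of two beads of type $t$. A balanced set contains one bead from each necklace. Hence $\LP=2g$ and $\OPT=3g$.
\end{proof}

Theorem~\ref{thm:main} answers Problem~\ref{prob}: the worst gap lies between $\gamma$ and $3\gamma/2$. It also gives the relaxed value a design interpretation. Consider $k$ plants with pattern $A$ and independent parameters. Suppose that they pool their inputs, so that any copy of an input may be wired to the admissible states of any plant. The state pattern is then $\operatorname{diag}(A,\ldots,A)$, and the input pattern is the $k\times k$ array of copies of $B$. Let $\OPT_k$ be the optimum of this pooled system.

\begin{corollary}[Pooled plants]\label{cor:pool}
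For every structurally controllable $(A,B)$ and every $k\ge1$,
\[
\LP\le\frac{\OPT_k}{k}\le\LP+\frac{3(\beta-1)}{2k}.
\]
\end{corollary}
\begin{proof}
Replacing the inputs and states of each block by all their copies shows that the pooled pattern has Boolean rank at most $\beta$. Its relaxed value is at most $k\,\LP$, since each plant can use its own copy of an optimal $y$.

Conversely, take a fractional matching of the pooled system, add the weights of all copies of each edge, and divide by $k$. The result is a fractional matching of $(A,B)$. By convexity of~\eqref{eq:cost}, its cost is at most $1/k$ times the pooled cost. The pooled relaxed value is thus $k\,\LP$, and Theorem~\ref{thm:main} applies.
\end{proof}

For example, two separate copies of~\eqref{eq:six} need six links. After pooling, four suffice: one plant takes both copies of the first input, and the other takes both copies of the second.

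\section{Approximability}
Theorem~\ref{thm:HR} supplies no polynomial-time method for finding the cuts. We now give a polynomial-time algorithm at the price of a logarithmic factor. It needs neither a block cover nor the value of $\kappa$.

The algorithm maintains a fractional matching $y$ and a set $I\subseteq\{1,\ldots,r\}$ of \emph{active} zones. Define
\[
\cost_I(y)=\sum_{i=0}^ry(Z_i)+r-\sum_{i\in I}\min\{1,y(Z_i)\}.
\]
Then $\cost\le\cost_I$, and deactivating one zone increases $\cost_I$ by at most $1$.

Form a network $D_I$ from $D$, under choice~(a), as follows. Merge the block arcs entering each $x^L$ into one \emph{crossing arc}. Identify $z_0$ and all inactive zone vertices with $s$. Add an arc $s\to z_i$ for each $i\in I$. The result does not depend on the block cover.

A fractional matching induces a flow in $D_I$, called its \emph{profile}. The crossing arc into $x^L$ carries the total weight $v_x$ of the links from crossing inputs to $x$. Let $\Gamma(S)$ be the set of crossing inputs with a link into $S\subseteq X$. By the fractional form of Hall's theorem, the profiles are exactly the nonnegative flows from $s$ that deliver one unit to each vertex of $X_L$, send at most one unit into each vertex of $X_R\cup U_0$, and satisfy
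\begin{equation}\label{eq:hall}
\sum_{x\in S}v_x\le|\Gamma(S)|\qquad\text{for all }S\subseteq X.
\end{equation}

To \emph{reoptimize}, confine each arc of $D_I$ between the floor and ceiling of its current value. On the resulting polytope of profiles, $\cost_I$ is affine. Move to a vertex that minimizes it. This takes polynomial time: solve the LP in the variables $y$, breaking ties lexicographically in the profile coordinates. Let $H$ be the multigraph formed by the fractional arcs of the new profile and their endpoints.

\begin{lemma}[Sparse vertices]\label{lem:vertex}
After reoptimization, every vertex of $H$ has degree at least $2$, and $H$ has cycle rank at most $\kappa$.
\end{lemma}
\begin{proof}
The net flow at every vertex is an integer, which gives the degree bound.

Call $S\subseteq\{x:v_x>0\}$ \emph{tight} if it gives equality in~\eqref{eq:hall}. Since $|\Gamma|$ is submodular, tight sets are closed under union and intersection. Take a maximal chain $\emptyset=S_0\subsetneq\cdots\subsetneq S_c$ of tight sets. For any tight $S$, maximality implies that $S\subseteq S_c$ and that $S_{j-1}\cup(S\cap S_j)$ equals $S_{j-1}$ or $S_j$. Thus $S$ is a union of differences $S_j\setminus S_{j-1}$.

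The numbers $|\Gamma(S_j)|$ increase strictly. In a cover of the crossing links by $\kappa$ blocks, $\Gamma(S)$ is the union of those $U_t$ for which $X_t$ meets $S$. Each $S_j$ therefore meets a block missed by $S_{j-1}$, and $c\le\kappa$.

If the cycle rank exceeded $\kappa$, some nonzero circulation on $H$ would sum to zero over the crossing arcs into each $S_j$. It would then sum to zero over those into every tight set. Any set giving equality in~\eqref{eq:hall} becomes tight when its states with $v_x=0$ are removed, and the circulation vanishes on their crossing arcs. We could therefore add or subtract a small multiple of it while staying in the polytope. This is impossible at a vertex.
\end{proof}

\begin{proposition}[Additive approximation]\label{prop:alg}
Given a structurally controllable pair $(A,B)$, a deterministic polynomial-time algorithm finds a feasible selection of at most
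\begin{equation}\label{eq:alg}
\LP+12\kappa\log_2(2+r/\kappa)
\end{equation}
links, where the second term is zero if $\kappa=0$.
\end{proposition}
\begin{proof}
Start from an optimal fractional matching with all zones active, and reoptimize. Let $J$ be the set of active zone vertices in $H$. If $\kappa=0$, then $H$ and $J$ are empty by Lemma~\ref{lem:vertex}. Otherwise, assume for now that $\kappa$ is known, and repeat Step~1 while $J\ne\emptyset$.

\smallskip\noindent\textbf{Step 1: Deactivate at most $12\kappa$ zones.}
Mark as \emph{anchors} the root, if it lies in $H$, and all vertices of degree at least $3$. Also mark one vertex in each component that has no anchor yet. The anchors divide $H$ into paths, possibly with coinciding ends, which we call \emph{threads}.

In a component of cycle rank $c\ge1$, the numbers $\deg-2$ are nonnegative and sum to $2c-2$. The component thus has at most $2c-1$ anchors and at most $3c-2$ threads. Altogether there are at most $2\kappa$ anchors and $3\kappa$ threads, and every degree is at most $2\kappa$.

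Put $\lambda=\lceil|J|/(10\kappa)\rceil$. Deactivate every anchor in $J$ and every $\lambda$th member of $J$ along the interior of each thread. At most $2\kappa+|J|/\lambda\le12\kappa$ zones are deactivated. Reoptimize, obtaining $H'$ and $J'$.

\smallskip\noindent\textbf{Step 2: The set $J$ shrinks by half.}
Deleting the anchors and the newly deactivated vertices from $H$ leaves paths, called \emph{pieces}. Each contains at most $\lambda-1$ active zone vertices. Integral arcs stay fixed, so every arc of $H'$ comes from $H$, and every member of $J'$ lies in a piece. Since $H'$ has no vertex of degree one, a piece either is disjoint from $H'$ or survives entirely, together with the arcs attaching its ends.

At most $3\kappa$ pieces are whole thread interiors. Every other piece is attached to a deactivated vertex, which has now become $s$. The degree of $s$ in $H'$ is at most $2\kappa$. Hence at most $5\kappa$ pieces survive, and
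\[
|J'|\le5\kappa(\lambda-1)<|J|/2 .
\]
A round with $|J|\le10\kappa$ is the last. The number of rounds is therefore at most
\[
\max\{1,\,2+\log_2(r/(10\kappa))\}\le\log_2(2+r/\kappa).
\]
Each round increases $\cost_I$ by at most $12\kappa$.

\smallskip\noindent\textbf{Step 3: Recover a selection.}
When $J=\emptyset$, every arc leaving an active zone vertex has an integral value. Fix these values. The fractional matchings that respect them form a flow polytope with integral data: route the crossing links into each $x^L$ through one extra vertex, so that $v_x$ is an arc value. On this polytope $\cost_I$ is affine. A minimum-cost flow thus gives an integral $y$ without increasing $\cost_I$. Since $\cost\le\cost_I$, the corresponding selection satisfies~\eqref{eq:alg}.

Finally, when $\kappa$ is unknown, try each of $1,\ldots,m$ in its place. Abandon a run if $|J|$ fails to halve, and return the best completed selection.
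\end{proof}

The function $x\log_2(2+r/x)$ is increasing, so~\eqref{eq:alg} also holds with $\beta$ in place of $\kappa$.

\begin{corollary}[Approximation ratio]\label{cor:ratio}
On feasible instances with $\kappa\le\delta\,\OPT$, where $\delta>0$, the algorithm has approximation ratio at most $1+12\delta\log_2(2+1/\delta)$. On the other hand, unless $\mathrm P=\mathrm{NP}$, there is an $\varepsilon>0$ such that no polynomial-time algorithm always returns a feasible selection of at most $\OPT+\varepsilon\kappa$ links.
\end{corollary}
\begin{proof}
The first assertion follows from~\eqref{eq:alg} and $r\le\LP\le\OPT$. For the second, \citet{ZhangZhangFeng} prove APX-hardness on a family of feasible systems with $m=2r$. On that family $\kappa\le2\,\OPT$, so an additive error of $\varepsilon\kappa$ would give ratio $1+2\varepsilon$. Achieving this ratio is NP-hard for sufficiently small $\varepsilon$.
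\end{proof}

Removing the logarithm would have a consequence for necklace splitting. When $\pi$ in Section~\ref{sec:example} is a single cycle, a feasible selection of $N+c$ links yields a fair split with at most $2c$ cuts. By Theorem~\ref{thm:main}, an additive error of $O(\kappa)$ in polynomial time would therefore split every necklace of $g$ types with $O(g)$ cuts. We know of no such algorithm; that of \citet{AlonGraur} uses $O(g\log N)$ cuts.

\section{Conclusions and Scope}
For every feasible instance of constrained sparsest input-link selection, the natural relaxation errs by at most $\frac32\min\{\kappa,\beta-1\}$ links. This extends the exactness result of \citet{ZhangXiaZhan} for the number of links to a bound for arbitrary patterns. The algorithm further shows that the APX-hardness established by \citet{ZhangZhangFeng} requires input patterns whose Boolean rank is at least a constant fraction of the optimum.

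The results count links and do not cover arbitrary link costs. The worst-case gap is determined exactly for instances with a half-integral relaxed optimum. For general instances, we have not determined the best constant in Theorem~\ref{thm:main}, which lies between $1$ and $3/2$.

\end{document}
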